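# BEYOND GLOBAL OVERLAP: NEAR-OPTIMAL SHUFFLE ACCOUNTING FOR SEQUENTIAL PROMPT PRIVATIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shuffling $n$ privatized prompts of $T$ tokens reduces their privacy cost, but existing accountants can overstate the remaining budget by $\Theta(T)$. We determine the worst-case saving over all sequential privatizers with given per-token constraints, and we certify it in time polynomial in $T$ and $\log n$. At every integer Rényi order, the optimal shuffled budget is $[\text{local budget}-\log a]_+$ up to an additive constant independent of $T$ and $n$, where $a$ solves a scalar fixed-point equation. For autoregressive privatizers with a fixed privacy-loss range, we also find the optimal $(\epsilon,\delta)$ budget explicitly, up to $O(\log^2T)$ and uniformly in $n$. It has three phases: shuffling saves nothing until $\log n$ reaches the Chernoff information, then saves part of $\log n$, and saves all of $\log n$ beyond the Kullback–Leibler divergence. On an explicit privatizer, our accountant returns $\epsilon\to0$ where the optimal decomposition-based bound returns $\epsilon=\Theta(T)$.

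## 1 INTRODUCTION

A user of a remote language model can randomize a prompt before sending it. If a shuffler then mixes many such reports, less randomization is needed for the same guarantee. How much less depends on the accountant, which must handle an output space exponential in the prompt length.

Anonymous (2027, Theorem 6.1) gives a valid and tractable accountant for this setting. It multiplies per-token likelihood-ratio moments and propagates them through the shuffle using a global overlap coefficient $\gamma$.

That theorem leaves two problems. First, **global overlap disappears too quickly.** With a privacy-loss range of $B$ per token, $\gamma$ can be close to $e^{-TB}$, although the expected privacy loss is at most $TB^2/8$. The optimal privacy blanket has a similar defect. Second, **there is no matching lower bound for long prompts,** so it is not known how much a better accountant could save.

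We address both problems. For the upper bound, we swap the target's report with an importance-sampled report from the batch, which requires no common component. For the lower bound, we build a privatizer that switches between two extremal strategies according to its own output.

Our contributions are the following.

- **Accounting without global overlap.** We give a polynomial-time accountant for token replacement and autoregressive generation that does not use $\gamma$ (Theorem 5.1).
- **Optimality for every length and batch size.** Its order-$\alpha$ Rényi bound is within $O(B+\log\alpha)$ of the best bound that the per-token constraints imply (Theorem 5.3).
- **An explicit law for long prompts.** We determine the optimal $(\epsilon,\delta)$ budget through its second-order term (Theorem 5.4), and separate it from earlier accountants by $\Theta(T)$ (Proposition 6.1).

## 2 Related Work

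### 2.1 Prompt Privatization and Composition

Prompts can be privatized by token replacement (Chen et al., 2023) or autoregressive sampling (Utpala et al., 2023). Sampling from clipped logits composes bounded-range mechanisms (Durfee & Rogers, 2019). Dong et al. (2020) derived the optimal composition recursion for these mechanisms, a reduction to two-point losses, and their maximal expected loss. We use all three. Hayashi (2009) obtained the error exponents of adaptive testing. These works concern one unshuffled report.

### 2.2 Privacy Amplification by Shuffling

Generic bounds depend on the pure or approximate local budget (Erlingsson et al., 2019; Girgis et al., 2021; Feldman et al., 2021, 2023). The privacy blanket (Balle et al., 2019) is mechanism-aware. Su et al. (2026) proved it optimal within their general framework of clone decompositions and evaluated it for product mechanisms. Takagi & Liew (2026) analyzed it beyond pure local privacy. Together with Anonymous (2027), these are the closest works.

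The asymptotics of Takagi & Liew (2026) and Shvets (2026) fix the randomizer while $n$ grows. Han & Niles-Weed (2024) bound total variation without a blanket, with a constant exponential in a $\chi^2$ capacity. None of these gives the joint dependence on $T$ and $n$ obtained here.

Several of our tools have earlier sources. Erlingsson et al. (2019) swap the target with a uniformly chosen user, and our weighted choice resembles multiple-try Metropolis (Liu et al., 2000). The moment polynomial is that of Anonymous (2027). Lower bounds from identical background users appear in Girgis et al. (2021) and Su et al. (2026). We also use reflection coupling (Lindvall & Rogers, 1986). The saving in Theorem 5.4 has the form of the free energy of the random energy model (Derrida, 1981).

## 3 PRELIMINARIES

### 3.1 Differential Privacy

For distributions with equal support, let
$$H_{e^\epsilon}(P\|Q)=\mathbb E_P(1-e^\epsilon Q/P)_+,\qquad D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_P(P/Q)^{\alpha-1}.$$
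A mechanism is $(\epsilon,\delta)$-DP if $H_{e^\epsilon}\le\delta$ for its output laws on all ordered neighboring inputs. It is $(\alpha,\rho)$-RDP if $D_\alpha\le\rho$ for these laws (Mironov, 2017).

### 3.2 Sequential Prompt Privatization

Fix a finite vocabulary $\mathcal V$ with $|\mathcal V|\ge2$. A privatizer maps a prompt $x$ to the law
$$P_x(y_{1:T})=\prod_{t=1}^Tp_{x,t}(y_t\mid y_{<t}).$$

A *step constraint* $\mathcal K_t$ is a nonempty set of pairs $(p,r)$ of token distributions with equal support. We require that it contain $(r,p)$ and $(r,r)$ whenever it contains $(p,r)$. We also require that every pair have *range* $\max\log(p/r)-\min\log(p/r)$ at most $B$. In particular, $|\log(p/r)|\le B$.

Let $\mathcal C$ be the class of privatizers with $(p_{x,t}(\cdot\mid h),p_{x',t}(\cdot\mid h))\in\mathcal K_t$ for all $x,x',t,h$. We call their pairs $(P_x,P_{x'})$ *admissible*. There are two main cases.

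**Token replacement.** $\mathcal K_t$ consists of the pairs of rows of a replacement channel on $\mathcal V$.

**Autoregressive generation.** $\mathcal K_t$ consists of all pairs of range at most $B_t$, where $B_t\le B$.

Following Anonymous (2027), put
$$A_{k,t}=\sup_{(p,r)\in\mathcal K_t}\sum_yp(y)^kr(y)^{1-k},\qquad \overline M_k=\prod_tA_{k,t}.$$
Conditioning step by step gives $\sum P^kR^{1-k}\le\overline M_k$ for admissible $(P,R)$. Product pairs approach equality, so $\rho^{\rm loc}_\alpha=(\alpha-1)^{-1}\log\overline M_\alpha$ is the optimal local RDP budget of $\mathcal C$.

### 3.3 Shuffled Inference

The mechanism $\mathcal S_n$ privatizes $n\ge2$ prompts independently and permutes the reports uniformly. Its law on a dataset $X$ is $\widetilde P_X$. Neighboring datasets differ by an arbitrary replacement of one prompt. We write $m=n-1$ and $\lambda=\alpha-1$.

Let $\rho^*_\alpha$ and $\epsilon^*(\delta)$ be the least nonnegative budgets valid for $\mathcal S_n$ under every privatizer in $\mathcal C$. No valid accountant that uses only the step constraints can return less.

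## 4 OVERLAP-PROFILE SHUFFLING BOUND

### 4.1 Limitations of Common Components

Let $\gamma=\inf_{x,x',y}P_x(y)/P_{x'}(y)$, and let $\Gamma=\sum_y\inf_xP_x(y)\ge\gamma$ be the blanket mass. At any $\epsilon$, both the blanket bound and the accountant of Anonymous (2027) report a value of $\delta$ that is at least
$$(1-\Gamma)^{n-1}\sup_{x,x'}H_{e^\epsilon}(P_x\|P_{x'}).\tag{1}$$
Appendix D verifies this. They therefore certify essentially no amplification when $n\Gamma\ll1$.

### 4.2 The Overlap Profile

We replace $\gamma$ by the function
$$\Omega(c)=\inf_{(P,R)\text{ admissible}}\sum_y\min\{P(y),cR(y)\},\qquad c>0.$$
Thus $1-\Omega(e^\epsilon)$ is the optimal local $\delta$ at $\epsilon$. Define $\Omega_t$ in the same way for steps $t+1,\dots,T$. Continuations can be chosen separately after each token, so $\Omega=\Omega_0$, $\Omega_T(c)=\min\{1,c\}$, and
$$\Omega_{t-1}(c)=\inf_{(p,r)\in\mathcal K_t}\sum_yp(y)\,\Omega_t\big(c\,r(y)/p(y)\big).\tag{2}$$
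Each $\Omega_t$ is positive, concave and nondecreasing, and $\Omega_t(c)/c$ is nonincreasing.

The *amplification factor* is
$$a=\max\big(\{1\}\cup\{c\ge1:\ c\le m\,\Omega(c)\}\big).$$
We have $1\le a\le m$ and $m\Omega(a)\le a$, with $m\Omega(a)=a$ whenever $a>1$.

The accountant runs (2) on the grid $\mathcal G=\{2^{j/(T+1)}:j\in\mathbb Z\}$, rounding arguments down. This produces a step function $\widehat\Omega$ with
$$\Omega(c)/2\le\Omega(c/2)\le\widehat\Omega(c)\le\Omega(c).\tag{3}$$

### 4.3 Shuffled Moments

For an integer $\alpha\ge2$, let
$$F(z)=\sum_{k=0}^\alpha\frac{\overline M_k}{k!}z^k,\qquad g(u)=\max_{c\in\mathcal G,\ c\ge1}\frac{1-e^{-uc}}{c}\,\widehat\Omega(c),$$
$$\mathcal N_\alpha=\frac{\alpha!}{n}[z^\alpha]F(z)^n,\qquad 
\mathcal I_\alpha(\omega)=\int_0^\infty\frac{u^{\lambda-1}e^{-\omega u}}{(\lambda-1)!}\big(1-g((1-\omega)u)\big)^{(n-\alpha)_+}du.$$
The accountant returns
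$$\widehat\rho_\alpha=\min\Big\{\rho_\alpha^{\rm loc},\ \min_{\omega\in\{1/n,\,1/2\}}\lambda^{-1}\log\big(\mathcal N_\alpha\mathcal I_\alpha(\omega)\big)\Big\}.$$

### 4.4 Direct Tail Conversion

Choose $\beta\in\{\delta/4,\delta/(4T)\}$ and put $\xi=\log(1/\beta)$. Choose grid points $c,c'\ge1$ with $1-\widehat\Omega(c)\le\delta-3\beta$, and set
$$N_+=c+m+\sqrt{2mc\xi}+\frac{c\xi}3+\frac{m(1-\widehat\Omega(c))}{\beta},\qquad 
N_-=m\widehat\Omega(c')-\sqrt{2m\widehat\Omega(c')c'\xi}.$$
The accountant returns the least value $\widehat\epsilon(\delta)$ of $\min\{\log c,\log(N_+/N_-)\}$ over these choices. The second entry is omitted when $N_-\le0$.

## 5 Theoretical Analysis

### 5.1 Privacy Guarantee

**Theorem 5.1 (Validity without Global Overlap).** *For every privatizer in $\mathcal C$, all integers $n,\alpha\ge2$, and all $\delta\in(0,1)$, the mechanism $\mathcal S_n$ is $(\alpha,\widehat\rho_\alpha)$-RDP and $(\widehat\epsilon(\delta),\delta)$-DP. This remains true for any function $0\le\widehat\Omega\le\Omega$ and for $c,c'$ off the grid.*

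**Corollary 5.2 (Pseudo Prompts).** *Add $n_p$ pseudo prompts, drawn independently of the $n_r$ genuine prompts and privatized in the same way. Then Theorem 5.1 holds with $n=n_r+n_p$.*

The corollary follows by conditioning on the pseudo prompts and using joint convexity of $H_{e^\epsilon}$ and $e^{\lambda D_\alpha}$. One may also take the minimum of our output and that of any earlier accountant.

### 5.2 Complexity Analysis

The recursion has $T$ rounds and $O(1+T^2B)$ relevant grid points. One update costs $O(|\mathcal V|^3)$ for token replacement and $O(1+TB)$ for autoregressive generation. Given the local moments, the whole accountant uses a number of real operations polynomial in $T$, $B$, $|\mathcal V|$, $\alpha$ and $\log n$ (Appendix A.3).

### 5.3 Tightness Analysis

The first result is non-asymptotic and allows the constraints to vary with $t$.

**Theorem 5.3 (Optimal Shuffled Rényi Budget).** *For all step constraints, all $T\ge1$, and all integers $n,\alpha\ge2$,*
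$$[\rho^{\rm loc}_\alpha-\log a]_+-10B-10\ \le\ \rho^*_\alpha\ \le\ \widehat\rho_\alpha\ \le\ [\rho^{\rm loc}_\alpha-\log a]_++2B+3\log\alpha+10.$$

For autoregressive generation the answer is explicit. Put $b=B/2$ and
$$\mu=\log\frac{\sinh b}{b}+b\coth b-1,\qquad \nu=b^2-(b\coth b-1)^2,$$
$$\psi_s=\frac1{\sinh b}\Big(\frac{\sinh sb}{s}\Big)^s\Big(\frac{\sinh((1-s)b)}{1-s}\Big)^{1-s}\quad(0<s<1),\qquad\psi_0=\psi_1=1.$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 5.4 (Optimal Budget for Long Prompts).** *Fix $B>0$ and $\delta\in(0,1)$, and let every $\mathcal K_t$ consist of all pairs of range at most $B$. Define*
$$y_\delta=T\mu+\sqrt{T\nu}\,\Phi^{-1}(1-\delta),\qquad 
\mathsf A=\Big[\min_{1/2\le s\le1}\frac{\log n+T\log\psi_s}{s}\Big]_+.$$
*As $T\to\infty$, uniformly over $n\ge2$, both $\epsilon^*(\delta)$ and $\widehat\epsilon(\delta)$ equal*
$$[\,y_\delta-\mathsf A\,]_++O(\log^2T).$$

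Up to the same error, $y_\delta$ is the optimal budget without shuffling, so $\mathsf A$ is the saving. The function $\log\psi_s$ is convex, has minimum $-\log\cosh(B/4)$ at $s=1/2$, and has slope $\mu$ at $s=1$. This gives three phases.

| Batch size | Saving $\mathsf A$ |
|---|---|
| $\log n\le T\log\cosh(B/4)$ | $0$ |
| $T\log\cosh(B/4)<\log n<T\mu$ | strictly between $0$ and $\log n$ |
| $\log n\ge T\mu$ | $\log n$ |

The thresholds are the largest Chernoff information and the largest KL divergence of an admissible pair. For small $B$ they are about $TB^2/32$ and $TB^2/8$.

**Scope.** Optimality is over the class $\mathcal C$, and a particular privatizer may be more private than the worst member. The errors are additive, so we make no claim of relative optimality for budgets near zero.

## 6 Comparison with Existing Accountants

### 6.1 A Linear Separation

The following separation holds even if the earlier accountants are given the privatizer's full distributions and ours is given only $B$.

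**Proposition 6.1.** *Fix $0<B\le1$ and $\delta\in(0,1)$. Then $\mu\le B^2/8<3B/16$. There is a token-replacement privatizer of range $B$ such that, for fixed $R\in(\mu,3B/16)$, $n=\lceil e^{RT}\rceil$, and $T\to\infty$:*

1. *Our accountant returns $\widehat\epsilon(\delta)\to0$.*
2. *The blanket bound and the accountant of Anonymous (2027) return $\epsilon\ge T\mu-o(T)$.*
3. *If $R$ is close enough to $\mu$, every local $(\epsilon_0,\delta_0)$ guarantee with $\epsilon_0\le\log n$ has $n\delta_0\to\infty$.*

Part 2 covers the accountants of Su et al. (2026) and Takagi & Liew (2026), which evaluate the blanket bound. Part 3 shows that the approximate-DP amplification of Feldman et al. (2021), which needs $\epsilon_0\le\log n$ and adds at least $n\delta_0$ to $\delta$, is vacuous there.

### 6.2 A Worked Example

We ran no experiments, but the following case can be checked by hand. Take $T=100$, $n=10^4$ and $\delta=10^{-4}$, as in Anonymous (2027), and let $B=0.2$.

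A pair of range $B$ has $D_k\le kB^2/8$ (Cesar & Rogers, 2021), so $\overline M_k\le e^{k(k-1)/2}$. Maximizing $(v-c)_+/v^k$ gives
$$1-\Omega(c)\le\overline M_k\,(k-1)^{k-1}k^{-k}c^{1-k}.$$
With $k=6$ and $k=3$, we may take $\widehat\Omega(200)=1-7\cdot10^{-7}$ and $\widehat\Omega(10)=0.97$. The choices $c=200$, $c'=10$ and $\beta=\delta/4$ give $N_+<17700$ and $N_->8260$. Theorem 5.1 certifies **$\epsilon<0.77$**.

The accountant of Anonymous (2027), with $\gamma=e^{-TB}$, returns **$\epsilon>4$**. Indeed, binary randomized response shows
$$\overline M_\alpha\ge\big(\cosh(0.1\alpha-0.05)/\cosh0.05\big)^{100}.$$
After multiplication by $e^{-4.2(\alpha-1)}$, the right side is least at $\alpha=5$, where it exceeds $e^{-7.13}$. Since $(1-\gamma)^{n-1}>0.999$, that accountant's integrand exceeds $e^{-7.2}$ for log-likelihood ratios in $[4,4.2]$. This interval alone contributes more than $\delta$.

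## 7 Conclusion

For sequential privatizers, the worst-case benefit of shuffling is governed by the fixed point $a=(n-1)\Omega(a)$ of the overlap profile. Our accountant attains it within an additive constant at each integer Rényi order. For a fixed privacy-loss range, it attains the optimal $(\epsilon,\delta)$ budget within $O(\log^2T)$. Optimal accounting for one specified language model remains open.

## A VALIDITY OF THE ACCOUNTANT

### A.1 Weighted Swapping

Fix $X=(x,x_1,\dots,x_m)$ and $X'=(x',x_1,\dots,x_m)$. Write $P=P_x$, $Q=R_0=P_{x'}$, $R_j=P_{x_j}$ for $j\in[m]$, and $f_j=P/R_j$ for $0\le j\le m$.

Draw $Y_0\sim P$ and $Y_j\sim R_j$ for $j\in[m]$ independently. Put $U_j=f_j(Y_j)$ and $V_j=Q(Y_j)/R_j(Y_j)$. For $\omega\in[0,1]$, define
$$w_0=\omega,\qquad w_j=(1-\omega)V_j\quad(j\in[m]),\qquad S=\sum_{j=0}^mw_j,$$
$$Z_j=f_j(Y_0)+\sum_{i\in[m]\setminus\{j\}}U_i\qquad(0\le j\le m).$$

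**Lemma A.1.** *For every convex nonincreasing $\varphi$ on $(0,\infty)$,*
$$\mathbb E_{\widetilde P_X}\varphi\big(\widetilde P_{X'}/\widetilde P_X\big)\le\sum_{j=0}^m\mathbb E\Big[\frac{w_j}S\,\varphi\Big(\frac S{Z_j}\Big)\Big].$$

*Proof.* Let $\mathbf P=P\otimes R_1\otimes\dots\otimes R_m$. Define another law $\mathbf Q$ as follows. Draw $(y_0,\dots,y_m)$ from $Q\otimes R_1\otimes\dots\otimes R_m$. With probability $\omega$, keep it. Otherwise choose $j\in[m]$ with probability proportional to $f_j(y_j)$, and swap coordinates $0$ and $j$.

The swap preserves the multiset. Hence shuffling maps $\mathbf P$ to $\widetilde P_X$ and $\mathbf Q$ to $\widetilde P_{X'}$.

The probability of reaching a given tuple by swapping with $j$ is
$$(1-\omega)\,Q(y_j)R_j(y_0)\prod_{i\in[m]\setminus\{j\}}R_i(y_i)\cdot\frac{f_j(y_0)}{f_j(y_0)+\sum_{i\in[m]\setminus\{j\}}f_i(y_i)}.$$
Since $R_jf_j=P$, we obtain
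$$\frac{\mathbf Q}{\mathbf P}(Y_0,\dots,Y_m)=\frac{\omega}{f_0(Y_0)}+\sum_{j=1}^m\frac{w_j}{Z_j}\ge\sum_{j=0}^m\frac{w_j}S\cdot\frac S{Z_j}.$$
Apply data processing, then monotonicity of $\varphi$, then Jensen's inequality with weights $w_j/S$. □

### A.2 Proof of Theorem 5.1

**Shuffled moments.** Taking $\varphi(r)=r^{-\lambda}$ gives
$$e^{\lambda D_\alpha(\widetilde P_X\|\widetilde P_{X'})}\le\sum_{j=0}^m\mathbb E[w_jS^{-\alpha}Z_j^\lambda].$$
For a map $\pi:[\lambda]\to\{0,\dots,m\}$, let $k_i=|\pi^{-1}(i)|$ and $I=\{i\in[m]:k_i>0\}$. Then
$$Z_j^\lambda=\sum_{\pi:\,j\notin I}f_j(Y_0)^{k_0}\prod_{i\in I}U_i^{k_i}.$$

In each term, replace $S$ by the smaller sum $S_I=\sum_{0\le j\le m,\ j\notin I}w_j$. The factor $w_jS_I^{-\alpha}$ is independent of the monomial. The monomial has mean at most $\overline M_{k_0+1}\prod_{i\in I}\overline M_{k_i}$, a bound that does not depend on $j$. Summing over $j\notin I$ therefore gives
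$$e^{\lambda D_\alpha}\le\sum_\pi\overline M_{k_0+1}\prod_{i\in I}\overline M_{k_i}\cdot\mathbb E S_I^{-\lambda}.$$

Concavity gives $1-e^{-uv}\ge(1-e^{-uc})\min\{v,c\}/c$. Also $\mathbb E\min\{V_j,c\}\ge\Omega(c)$. Hence $\mathbb Ee^{-uV_j}\le1-g(u)$.

The sum $S_I$ contains at least $(n-\alpha)_+$ of the independent terms $w_1,\dots,w_m$. The identity $s^{-\lambda}=\int_0^\infty u^{\lambda-1}e^{-us}du/(\lambda-1)!$ now gives $\mathbb ES_I^{-\lambda}\le\mathcal I_\alpha(\omega)$. Finally,
$$\sum_\pi\overline M_{k_0+1}\prod_{i\in I}\overline M_{k_i}=\lambda!\,[z^\lambda]F'(z)F(z)^m=\mathcal N_\alpha.\tag{4}$$

**Tail conversion.** Take $\omega=0$ and $\varphi(r)=(1-e^\epsilon r)_+$, where $N_->0$ and $e^\epsilon=N_+/N_-\ge1$. Each of the following inequalities fails with probability at most $\beta$:
$$\sum_i(U_i-c)_+\le\frac{m(1-\widehat\Omega(c))}\beta,\qquad 
\sum_i\min\{U_i,c\}\le m+\sqrt{2mc\xi}+\frac{c\xi}3,\qquad 
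\sum_i\min\{V_i,c'\}\ge N_-.$$
The first follows from Markov's inequality. The second follows from Bernstein's inequality, since each summand lies in $[0,c]$ and has mean at most $1$. The third follows from the multiplicative Chernoff bound, since the total mean is at least $m\widehat\Omega(c')$.

When all three hold, $e^\epsilon S\ge N_+$ and $Z_j\le f_j(Y_0)+N_+-c$. Thus
$$\varphi(S/Z_j)\le\frac{(f_j(Y_0)-c)_+}{f_j(Y_0)+N_+-c}\le\Big(1-\frac c{f_j(Y_0)}\Big)_+.$$
The last expression has mean at most $1-\Omega(c)$. The weights $w_j/S$ are independent of $Y_0$ and sum to one. Since $\varphi\le1$, Lemma A.1 gives
$$H_{e^\epsilon}(\widetilde P_X\|\widetilde P_{X'})\le3\beta+1-\widehat\Omega(c)\le\delta.$$

The alternatives $\rho_\alpha^{\rm loc}$ and $\log c$ are local guarantees, which survive shuffling by data processing. □

### A.3 Discretization

Rounding down once at each of the $T+1$ levels gives, by backward induction in (2),
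$$\Omega_t\big(2^{-(T+1-t)/(T+1)}c\big)\le\widehat\Omega_t(c)\le\Omega_t(c).$$
This proves (3). At grid points with $|\log c|\ge TB$ we use the exact value $\min\{1,c\}$, which preserves the induction. Grid points beyond the first one above $e^{TB}$ do not improve any optimization in Section 4.

For token replacement, an update enumerates pairs of rows. For a range constraint, it suffices to use the two-point pairs of Appendix C.1. The rounded objective is affine in $e^\theta$ on each of $O(1+TB)$ intervals, so its infimum is found from endpoint values and one-sided limits.

Repeated squaring computes $\mathcal N_\alpha$ in $O(\alpha^2\log n)$ operations. To evaluate $\mathcal I_\alpha$, replace $g(u)$ by $0$ for $u<1/n$, by $g(2^{\lfloor\log_2u\rfloor})$ on $[1/n,1]$, and by $g(1)$ for $u>1$. This only decreases $g$, so validity is preserved. It leaves $O(\log n)$ elementary integrals.

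Both versions of $g$ are nondecreasing and satisfy
$$g(u)\ge u\,\Omega(1/u)/8\qquad(1/n\le u\le1).\tag{5}$$
For the original $g$, take $c$ to be $1/u$ rounded down and use (3), which gives (5) with $4$ in place of $8$. Rounding $u$ loses at most a factor $2$, because $g(u/2)\ge g(u)/2$.

## B OPTIMALITY OF THE RÉNYI BOUND

### B.1 Two Properties of the Profile

Let
$$d_t=\sup_{(p,r)\in\mathcal K_t}\Big(-2\log\sum_y\sqrt{p(y)r(y)}\Big)\le B,\qquad\sigma_t=d_1+\dots+d_t,\qquad\sigma_0=0.$$

**Lemma B.1 (Late Start).** *For all $t$ and $c$, $\ \Omega_t(c)\le2e^{\sigma_t}\Omega(c)$.*

*Proof.* Let $(Q,R)$ be admissible, and let $h$ range over prefixes of length $t$. Then
$$\sum\min\{Q,cR\}\ge\Omega_t(c)\sum_h\min\{Q(h),R(h)\}.$$
By Cauchy–Schwarz, the last sum is at least $\frac12\big(\sum_h\sqrt{Q(h)R(h)}\big)^2$. Conditioning step by step bounds this below by $\frac12e^{-\sigma_t}$. □

**Lemma B.2 (Reflection).** *If $1\le c\le c'$, then $\Omega(c')\le e^B\sqrt{c'/c}\ \Omega(c)$.*

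*Proof.* Write $c=e^y$ and $c'=e^{y+2\eta}$. We may assume $\eta>0$. For admissible $(Q,R)$, let $\ell_t$ be $\log(Q/R)$ on prefixes of length $t$. Then
$$c^{-1/2}\sum\min\{Q,cR\}=\sum\sqrt{QR}\,e^{-|\ell_T-y|/2}.\tag{6}$$

Let $\tau$ be the first time that $\ell_t\le-\eta$, or $\infty$ if there is none. Exchange the two conditional laws at every step $t\le\tau$. This defines an admissible pair $(Q',R')$ with $Q'R'=QR$. Denote its log-likelihood ratio by $\ell'_T$.

If $\tau\le T$, then $\ell_T'=\ell_T-2\ell_\tau$ and $|\ell_\tau+\eta|\le B$. Hence $|\ell'_T-y-2\eta|\ge|\ell_T-y|-2B$.

Otherwise $\ell'_T=-\ell_T$ and $\ell_T>-\eta$. Since $y\ge0$, we have $|\ell'_T-y-2\eta|=\ell_T+y+2\eta\ge|\ell_T-y|$.

Thus (6) for $(Q',R',c')$ is at most $e^B$ times (6) for $(Q,R,c)$. Take the infimum over $(Q,R)$. □

### B.2 A Switching Privatizer

A lower bound needs $x$ to be far from both $x'$ and the background, and also $x'$ to be far from the background. The next construction meets these requirements on different histories.

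Fix pairs $(p_t,r_t)\in\mathcal K_t$ and real barriers $L_1,\dots,L_T$. Let $\ell_t=\sum_{s\le t}\log(p_s/r_s)(y_s)$. Let $\tau$ be the first $t\in[T]$ with $\ell_t<L_t$, or $\infty$ if there is none. Subscripts $p$ and $r$ refer to the corresponding product laws. Since $\mathbb E_re^{\ell_t}=1$, Markov's inequality gives
$$\Pr\nolimits_r(\tau>t)\le e^{-L_t}.\tag{7}$$

**Lemma B.3.** *Let $K\ge\mathbb E_re^{\sigma_{\tau\wedge T}}$, $\eta\in(0,1)$, and $c=(4e^BK/\eta)^2a$. There are a privatizer in $\mathcal C$ and neighboring datasets such that, for every nondecreasing $\varphi\ge0$,*
$$\mathbb E_{\widetilde P_X}\varphi\big(\widetilde P_X/\widetilde P_{X'}\big)\ge(1-\eta)\,\mathbb E_p\Big[\varphi\Big(\frac{e^{\ell_T}}{1+c}\Big)\mathbf 1_{\tau=\infty}\Big].$$

*Proof.* Use three prompts $x,x',z$, with laws $P,Q,R$. At steps $t\le\tau$, they sample from $p_t,r_t,r_t$, respectively. After step $\tau$, the prompts $x'$ and $z$ follow an admissible continuation whose overlap at $c$ is at most $2\Omega_\tau(c)$, and $x$ uses the same conditionals as $z$. At every history only the two members of one pair in $\mathcal K_t$ occur. Hence this privatizer belongs to $\mathcal C$.

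The laws $Q$ and $R$ agree up to time $\tau\wedge T$. By Lemma B.1,
$$\sum\min\{Q,cR\}\le2\,\mathbb E_r\Omega_{\tau\wedge T}(c)\le4K\Omega(c).$$
Take $X=(x,z,\dots,z)$ and $X'=(x',z,\dots,z)$, with the notation of Appendix A.1. Lemma B.2 and $m\Omega(a)\le a$ give
$$\Pr\Big(\sum_{j=1}^mV_j>c\Big)\le\frac{m\,\mathbb E\min\{V_1,c\}}c\le\frac{4Km\Omega(c)}c\le4Ke^B\sqrt{a/c}=\eta.$$

For these datasets the shuffled likelihood ratio is exactly
$$\frac{\sum_{j=0}^m(P/R)(Y_j)}{\sum_{j=0}^m(Q/R)(Y_j)}.$$
If $\tau(Y_0)=\infty$, then $(P/R)(Y_0)=e^{\ell_T}$ and $(Q/R)(Y_0)=1$. If also $\sum_jV_j\le c$, the ratio is at least $e^{\ell_T}/(1+c)$. The latter event is independent of $Y_0$, and $P$ agrees with $\bigotimes_tp_t$ on $\{\tau=\infty\}$. The claim follows. □

### B.3 Proof of Theorem 5.3

Put $W=e^{\rho_\alpha^{\rm loc}}$. The middle inequality is Theorem 5.1.

**The polynomial factor.** Monotonicity of Rényi divergence gives $\overline M_k\le W^{k-1}$ for $1\le k\le\alpha$. The term of $\pi$ in (4) is therefore at most $W^{\lambda-|I|}$.

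Choose the values of $\pi$ in order. There are at most $m$ choices of a new nonzero value, each of weight $1$. There are at most $\lambda$ other choices, each of weight $W$. Hence $\mathcal N_\alpha\le(m+\lambda W)^\lambda$.

The inequality $\min\{v,c\}\ge v-v^2/(4c)$ gives $\Omega(c)\ge1-W/(4c)$. If $m\ge2W$, then $\Omega(m/2)\ge3/4$, so $a\ge m/2$. Thus $m\le2\max\{a,W\}$ in all cases, and
$$\mathcal N_\alpha^{1/\lambda}\le3\lambda\max\{a,W\}.\tag{8}$$

**The integral factor.** Let $\zeta=e^{-B}/16$. We claim that
$$\mathcal I_\alpha(1/2)^{1/\lambda}\le24\lambda^2/(\zeta^2a).\tag{9}$$
If $a=1$ or $n<2\alpha$, this follows from $\mathcal I_\alpha(1/2)\le2^\lambda$ and $a\le2\alpha$.

Otherwise $n-\alpha\ge m/2$ and $\Omega(a)=a/m$. By (5), Lemma B.2 and monotonicity of $g$,
$$(n-\alpha)\,g(u)\ge\zeta\sqrt{a\min\{u,1\}}\qquad(u\ge1/a).$$
Substitute $2u$ for $u$ in $\mathcal I_\alpha(1/2)$, and split the integral at $1/a$ and $1$:
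$$2^{-\lambda}\mathcal I_\alpha(1/2)\le a^{-\lambda}+\int_0^\infty\frac{u^{\lambda-1}e^{-\zeta\sqrt{au}}}{(\lambda-1)!}\,du+e^{-\zeta\sqrt a}.$$
The middle term equals $(2\lambda)!/(\lambda!(\zeta^2a)^\lambda)$. The last is at most $(2\lambda)!/(\zeta^2a)^\lambda$. Each of the three terms is at most $(4\lambda^2/(\zeta^2a))^\lambda$, which proves (9).

Multiplying (8) and (9), and using $\log18432<10$, proves the upper bound.

**A drift inequality.** Let $\kappa=1+e^{-2B}$. We claim that
$$\lambda^{-1}\log A_{\alpha,t}\ge\log A_{2,t}\ge\kappa d_t.\tag{10}$$
The first inequality is monotonicity in the order. For the second, fix a pair and put $\Lambda(s)=\log\sum p^sr^{1-s}$ and $d=-2\Lambda(1/2)$.

The derivatives $\Lambda''$ and $\Lambda'''$ are the second and third central moments of a variable of range at most $B$. Hence $|\Lambda'''|\le B\Lambda''$, and on $[0,2]$ the function $\Lambda''$ is within a factor $e^B$ of $\Lambda''(1)$. Since $\Lambda(0)=\Lambda(1)=0$, we get $d\le e^B\Lambda''(1)/4$ and, by convexity, $\Lambda'(1)\ge d$. Therefore
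$$\Lambda(2)\ge\Lambda'(1)+e^{-B}\Lambda''(1)/2\ge(1+2e^{-2B})d.$$
Taking suprema proves (10).

**The lower bound.** Choose pairs $(p_t,r_t)$ whose order-$\alpha$ moments $\widetilde A_t$ satisfy $\prod_t\widetilde A_t\ge\overline M_\alpha/2$. Set $L_t=\kappa\sigma_t-\log4$. By (7) and $\kappa d_t\le2B$,
$$\mathbb E_re^{\sigma_{\tau\wedge T}}=1+\sum_{t=1}^T(e^{\sigma_t}-e^{\sigma_{t-1}})\Pr\nolimits_r(\tau>t-1)\le1+4e^{2B}\int_1^\infty v^{-\kappa}dv\le5e^{4B}.$$

Consider the tilted product law with factors $p_t^\alpha r_t^{1-\alpha}/\widetilde A_t$. Under it, $e^{-\lambda\ell_t}\prod_{s\le t}\widetilde A_s$ is a nonnegative martingale of mean one. By the maximal inequality, it stays below $2$ with probability at least $1/2$. On that event, (10) gives
$$e^{\lambda\ell_t}\ge\tfrac14\prod_{s\le t}A_{\alpha,s}\ge\tfrac14e^{\lambda\kappa\sigma_t}\qquad\text{for all }t,$$
so $\tau=\infty$. Undoing the tilt yields $\mathbb E_p[e^{\lambda\ell_T}\mathbf 1_{\tau=\infty}]\ge\overline M_\alpha/4$.

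Apply Lemma B.3 with $K=5e^{4B}$, $\eta=1/2$ and $\varphi(v)=v^\lambda$. Then
$$e^{\lambda\rho^*_\alpha}\ge\frac{W^\lambda}{8\,(1+1600e^{10B}a)^\lambda}.$$
Since $\log(8\cdot1601)<10$ and $\rho^*_\alpha\ge0$, the lower bound follows. □

## C LONG AUTOREGRESSIVE PROMPTS

In this appendix every $\mathcal K_t$ consists of all pairs of range at most $B$. Constants depend only on $B$ and $\delta$, and $T$ is sufficiently large. Sections C.1–C.3 are auxiliary estimates on the local profile, proved by standard methods.

### C.1 One Step

For any pair, $\ell=\log(p/r)$ lies in $[\theta-B,\theta]$ for some $\theta\in(0,B)$. Under $r$, spread $e^\ell$ to the two endpoints while preserving its mean. This decreases concave expectations and increases convex ones. It produces the *two-point pair*, for which, under $p$,
$$\ell=\theta\ \text{ with probability }\ \pi_\theta=\frac{e^B-e^\theta}{e^B-1},\qquad\ell=\theta-B\ \text{ otherwise}.$$
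The function $v\mapsto v\Omega_t(c/v)$ is concave, so these pairs suffice in (2). They also suffice for maximizing $\mathbb E_p\ell$ and for minimizing $\mathbb E_re^{s\ell}$ when $s\in[0,1]$.

The mean $\theta-B(1-\pi_\theta)$ is strongly concave in $\theta$. It is largest at $e^{\theta_*}=(e^B-1)/B$, where
$$\pi_{\theta_*}=\tfrac12+(b\coth b-1)/B.$$
There the mean is $\mu$ and the variance is $\nu>0$. For a two-point pair, put $X=\ell-\mu$ and $w=-\mathbb E_pX\ge0$. Since $\mathbb E_pX^2$ is Lipschitz in $\theta$, strong concavity gives
$$|\mathbb E_pX^2-\nu|\le C\sqrt w.\tag{11}$$

With $v=e^{\theta-B}$,
$$\mathbb E_re^{s\ell}=\frac{v^s(e^B-e^{sB})+v^{s-1}(e^{sB}-1)}{e^B-1}.$$
For $0<s<1$, this is strictly convex in $\theta$ and equals $1$ at $\theta=0$ and $\theta=B$. Its global minimum thus lies in $(0,B)$. The weighted AM–GM inequality shows that this minimum is $\psi_s$, a generalized Kantorovich constant.

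Write $\log\psi_s=G(s)+G(1-s)-G(1)$, where $G(s)=s\log(\sinh(sb)/(sb))$. The function $\log(\sinh v/v)$ is increasing and strictly convex for $v>0$. Hence $G''$ is continuous on $[0,1]$ and positive on $(0,1]$.

It follows that $\log\psi_s$ is strongly convex on $[0,1]$ and symmetric about $1/2$. Its slope at $1$ is $G'(1)=\mu$. In particular,
$$d_t=d:=-2\log\psi_{1/2}<\mu.\tag{12}$$

### C.2 The Amplification Factor

**Lemma C.1.** *Uniformly in $n$, $\ \log a=\mathsf A+O(\log T)$.*

*Proof.* Put
$$h_j(y)=e^{-y}\Omega_{T-j}(e^y),\qquad J_j(y)=\max_{0\le s\le1}(sy-j\log\psi_s).$$
Then $h_0(y)=e^{-y_+}$ and $h_{j+1}(y)=\inf\mathbb E_rh_j(y-\ell)$. Since $h_0(y)\le e^{-sy}$ for each $s\in[0,1]$, induction gives $h_j\le e^{-J_j}$.

For the reverse direction, $h_1(y)\ge e^{-y_+-B}\ge e^{-J_1(y)-B}$. For $j\ge1$, strong convexity implies that $J_j$ has a $(C/j)$-Lipschitz derivative, equal to the maximizing $s$. Therefore $J_j(y-\ell)\le J_j(y)-s\ell+C'/j$, and
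$$\mathbb E_re^{-J_j(y-\ell)}\ge e^{-J_j(y)-C'/j}\,\psi_s\ge e^{-J_{j+1}(y)-C'/j}.$$
Summing the errors gives $-\log h_T(y)=J_T(y)+O(\log T)$, uniformly in $y$.

Now $\log a$ is the largest $y\ge0$ with $-\log h_T(y)\le\log m$, or $0$ if there is none. For $y\ge0$, symmetry puts the maximizer in $J_T(y)$ in $[1/2,1]$. Thus $\mathsf A$ is the largest $y\ge0$ with $J_T(y)\le\log n$, or $0$ if there is none. Since $\mathsf A$ is $2$-Lipschitz in $\log n$, the lemma follows. □

### C.3 The Local Tail

**Lemma C.2.** *There is $y=y_\delta+O(\log^2T)$ with $1-\Omega(e^y)\le\delta(1-1/T)$.*

*Proof.* Let $\Delta_j(x)=1-\Omega_{T-j}(e^{j\mu-x})$. By (2) and Section C.1,
$$\Delta_0(x)\le\mathbf 1_{x>0},\qquad\Delta_{j+1}(x)=\sup_\theta\mathbb E_p\Delta_j(x+X).$$
Put $Z=3\sqrt{\log T}$ and $t_0=\lceil Z^4\rceil$. For $t\ge t_0$, define
$$\Psi_t(x)=\Phi\Big(\frac{x+\zeta_t}{\sqrt{\nu t}}\Big),\qquad\zeta_{t_0}=Z\sqrt{\nu t_0},\qquad\zeta_{t+1}=\zeta_t+C_1Z^2/t.$$
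Then $\Delta_0\le\Psi_{t_0}+T^{-3}$. We show that, for a large constant $C_1$,
$$\mathbb E_p\Psi_t(x+X)\le\Psi_{t+1}(x)+T^{-3}.\tag{13}$$

Let $z=(x+\zeta_t)/\sqrt{\nu t}$. If $z>Z$, then $\Psi_{t+1}(x)\ge\Phi(Z-1)\ge1-T^{-3}$. If $z<-Z$, the left side of (13) is at most $\Phi(1-Z)\le T^{-3}$.

Suppose $|z|\le Z$. For $|h|\le1/Z$, Taylor's theorem gives
$$\Phi(z+h)=\Phi(z)+\Phi'(z)\big[h-zh^2/2+O(Z^2|h|^3)\big].$$
Apply this with $h=X/\sqrt{\nu t}$ and use (11):
$$\frac{\mathbb E_p\Psi_t(x+X)-\Phi(z)}{\Phi'(z)}\le-\frac z{2t}-\frac w{\sqrt{\nu t}}+\frac{CZ\sqrt w}t+\frac{CZ^2}{t^{3/2}}\le-\frac z{2t}+\frac{C_2Z^2}{t^{3/2}}.$$
The last step maximizes over $w\ge0$, and $C_2$ does not depend on $C_1$.

The argument of $\Phi$ in $\Psi_{t+1}(x)$ is $z\sqrt{t/(t+1)}+C_1Z^2/(t\sqrt{\nu(t+1)})$. The same expansion, with $t\ge Z^4$, gives
$$\frac{\Psi_{t+1}(x)-\Phi(z)}{\Phi'(z)}=-\frac z{2t}+\Big(\frac{C_1}{\sqrt\nu}+o(1)\Big)\frac{Z^2}{t^{3/2}},$$
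uniformly as $T\to\infty$. Taking $C_1>C_2\sqrt\nu$ proves (13).

By induction, $1-\Omega(e^y)\le\Psi_{T+t_0}(T\mu-y)+(T+1)T^{-3}$. Both $t_0$ and $\zeta_{T+t_0}$ are $O(\log^2T)$. Setting the right side equal to $\delta(1-1/T)$ and solving for $y$ proves the lemma. □

### C.4 Proof of Theorem 5.4

By Theorem 5.1 and Lemma C.1, it suffices to bound $\widehat\epsilon$ above and $\epsilon^*$ below by $[y_\delta-\log a]_+$, up to $O(\log^2T)$.

**Upper bound.** Take $\beta=\delta/(4T)$, so that $\xi=O(\log T)$. With $y$ from Lemma C.2, choose a grid point $c\in[2e^y,4e^y]$. By (3), $1-\widehat\Omega(c)\le\delta-3\beta$.

If $(1-\delta)m\ge c$, then $\Omega((1-\delta)m)\ge1-\delta$, so $a\ge(1-\delta)m$. Hence $m\le\max\{a,c\}/(1-\delta)$ in all cases. It follows that $N_+=O(T\max\{a,c\})$.

Let $K_0=(16e^B\xi)^2$. If $a<2K_0$, the bound $\widehat\epsilon\le\log c$ suffices. Otherwise choose a grid point $c'\in[a/(2K_0),a/K_0]$. By (3), Lemma B.2 and $m\Omega(a)=a$,
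$$\frac{m\widehat\Omega(c')}{c'}\ge\frac{e^{-B}}2\sqrt{a/c'}\ge8\xi.$$
Thus $N_-\ge m\widehat\Omega(c')/2\ge c'\ge a/(2K_0)$. Therefore
$$\widehat\epsilon\le[\log c-\log a]_++O(\log T)\le[y_\delta-\log a]_++O(\log^2T).$$

**Lower bound.** In Section B.2, use the two-point pair with parameter $\theta_*$ at every step. Let $\mu'=(d+\mu)/2$, so that $d<\mu'<\mu$ by (12). Set $L_t=\mu't-C_3\log T$. For a large constant $C_3$, Hoeffding's inequality gives
$$\Pr\nolimits_p(\ell_t<L_t)\le\exp\Big(-\frac{2((\mu-\mu')t+C_3\log T)^2}{tB^2}\Big)\le T^{-8(\mu-\mu')C_3/B^2}\le T^{-2}.$$
Hence $\Pr_p(\tau\le T)\le1/T$. By (7),
$$\mathbb E_re^{\sigma_{\tau\wedge T}}\le T^{C_3}\sum_{t\ge1}e^{dt-\mu'(t-1)}=O(T^{C_3}).$$

Lemma B.3 therefore applies with $\eta=1/T$ and $c=aT^{O(1)}$. Set $e^\epsilon=e^{y_\delta}/(T^2(1+c))$. If $\epsilon<0$, the desired lower bound follows from $\epsilon^*\ge0$. Otherwise take $\varphi(v)=(1-e^\epsilon/v)_+$ to obtain
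$$H_{e^\epsilon}(\widetilde P_X\|\widetilde P_{X'})\ge(1-1/T)^2\big(\Pr\nolimits_p(\ell_T\ge y_\delta-\log T)-1/T\big).$$
By the Berry–Esseen theorem, the probability on the right is at least $\delta+C_4\log T/\sqrt T$ for some $C_4>0$. The divergence thus exceeds $\delta$. Consequently $\epsilon^*(\delta)\ge y_\delta-\log a-O(\log T)$. □

## D COMPARISON WITH COMMON-COMPONENT BOUNDS

### D.1 Derivation of (1)

Let $\overline P=\Gamma^{-1}\inf_xP_x$. The blanket bound (Balle et al., 2019, Lemma 5.3, as stated by Takagi & Liew, 2026) is
$$\frac1{n\Gamma}\,\mathbb E\Big(\sum_{i=1}^M\frac{P_x(Y_i)-e^\epsilon P_{x'}(Y_i)}{\overline P(Y_i)}\Big)_+,\qquad M\sim\mathrm{Bin}(n,\Gamma),\quad Y_i\overset{\rm i.i.d.}\sim\overline P.$$
The event $M=1$ contributes $(1-\Gamma)^{n-1}H_{e^\epsilon}(P_x\|P_{x'})$.

In Algorithm 3 of Anonymous (2027), the term with no common-component reports is $(1-\gamma)^{n-1}\overline M_\alpha$. Every shuffled moment bound returned there is at least this large. The integrated tail bound is therefore at least
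$$(1-\gamma)^{n-1}\int_{e^\epsilon}^{1/\gamma}\min\Big\{s^{-1},\ \min_\alpha\overline M_\alpha s^{-\alpha}\Big\}ds.$$
By Markov's inequality, the integrand dominates $P_{x'}(P_x/P_{x'}\ge s)$. Since $P_x/P_{x'}\le1/\gamma$, the integral dominates $H_{e^\epsilon}(P_x\|P_{x'})$. Now use $\gamma\le\Gamma$.

### D.2 Proof of Proposition 6.1

The inequalities $\log(\sinh b/b)\le b^2/6$ and $b\coth b-1\le b^2/3$ give $\mu\le B^2/8$. Let the prompts be binary strings of length $T$. Replace each bit independently, using the channel whose two rows are the two-point pair with parameter $\theta_*$.

**Part 1.** For any admissible $(P,Q)$, the increments of $\log(P/Q)$ under $P$ are bounded and have conditional mean at most $\mu$. Fix $R'\in(\mu,R)$, and take grid points $c=c'$ within a factor $2$ of $e^{R'T}$. By Azuma's inequality and (3), $1-\widehat\Omega(c)\to0$. Also $c/m\to0$. With $\beta=\delta/4$, both $N_+/m$ and $N_-/m$ tend to $1$.

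**Part 2.** We have $\pi_{\theta_*}\ge1/2$ and $\theta_*\ge b$. The total variation distance between the two rows is therefore
$$\pi_{\theta_*}(1-e^{-\theta_*})\ge(1-e^{-b})/2\ge3B/16.$$
Hence $\Gamma\le e^{-3BT/16}$ and $n\Gamma\to0$. Let $x,x'$ be the two constant strings, ordered so that the loss per token has mean $\mu$. For every fixed $\eta\in(0,\mu)$, the law of large numbers gives $H_{e^{(\mu-\eta)T}}(P_x\|P_{x'})\to1$. The claim follows from (1).

**Part 3.** If $\epsilon_0\le\log n$, then
$$\delta_0\ge(1-e^{-1})\,P_x(\ell_T\ge\log n+1).$$
For $R$ close to $\mu$, Cramér's theorem shows that this probability is $e^{-T(I(R)+o(1))}$, where $I(R)\to0$ as $R\downarrow\mu$. Since $\mu>0$, we have $I(R)<R$ for such $R$, and $n\delta_0\to\infty$. □
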